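# How Many Samples Does the Worst-case Distribution Split? A Determinantal Law for Wasserstein Distributionally Robust Two-stage Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how often the adversary of a Wasserstein distributionally robust two-stage linear program can play optimally by moving each sample as a whole. For uncertainty in the constraints, this is sometimes impossible. For a fixed decision and unrestricted support, we compute the exact logarithmic measure of the radii at which a sample must be split. We then consider random data, an optimized decision and a Wasserstein ball of any finite order. Under nondegeneracy conditions, the samples that must be split converge to a determinantal point process. Their number converges to a sum of independent Bernoulli variables, and the probability that an equally weighted least favorable distribution exists converges to an explicit determinant. Already for the 1-Wasserstein ball, this limit takes every value in $(0,1)$.

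**Note to Practitioners.** Worst-case distributions are used as stress tests, and the easiest ones to interpret replace each historical record by one stressed record. This paper shows when that format is exact. It is usually exact for the 1-Wasserstein ball without support constraints, provided that the data reach the steepest regions of the recourse cost. With support constraints or a higher order, a few records may each need two stressed versions, however large the dataset is.

## I. Introduction

A distributionally robust (DR) two-stage program protects a first-stage decision against a set of distributions. A common choice is a Wasserstein ball around the empirical distribution of $N$ samples [1]–[4]. Solving the program also produces an adverse distribution, which explains what the decision is protected against.

Wang, You, Song and Zhang [1] give this distribution a simple form. Their Lemma 1 and Theorem 4 state that it is obtained by perturbing each sample and keeping the weights $1/N$. For uncertainty in the objective, the recourse cost is concave in the random vector, and the statement follows from Jensen's inequality. For uncertainty in the constraints the cost is convex, and the statement can fail (Section III). The general theory says that few samples need to be split [5], [6]. It does not say whether splitting is typical.

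We therefore ask: *for random data, what is the probability that the description in [1] is correct, and which samples are split when it is not?*

Let $S_N$ be the number of samples that must be split. Under nondegeneracy conditions, we prove that
$$\lim_{N\to\infty}\mathbb E\,t^{S_N}=\det\big(I+(t-1)\Sigma H\big),\qquad 0\le t\le 1.$$
Here $-\Sigma$ is the Hessian of the population optimal value with respect to the first-stage cost and the transport budget. The matrix $H$ is an integral over the points at which the adversary is indifferent between two destinations. Our contributions are as follows.

- For a fixed decision, unrestricted support and order $r>1$, we measure the radii that force a split on any dataset. We also bound the cost of forbidding splits by $O(N^{-2})$.
- We derive the joint limit law of the number and the locations of the split samples.
- Without support constraints, we find a contrast between orders. Asymptotically, order one splits no sample. Every higher order splits $n$ or $n+1$ samples when the technology matrix is deterministic and the optimal decision is an interior point in $\mathbb R^n$.

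Section II formulates the problem and Section III treats a fixed decision. Section IV relates splits to ties in the dual problem. Section V proves the limit law, Section VI gives examples, and Section VII concludes.

**Notation.** Norms are Euclidean, $\mathbb B(v,\delta)$ is a closed ball, and $\mathcal N_\Theta$ is the normal cone of $\Theta$. The letter $K$ denotes constants independent of $N$. An event is *negligible* if its probability decays faster than every power of $N$.

## II. Problem Formulation

### A. The Two-stage Linear Program

Let $\mathcal X\subset\mathbb R^n$ be compact and convex. The first-stage cost is $c^Tx$, and the recourse cost is
$$Q(x,\xi)=\min\{z^Ty:\ A(\xi)x+By\ge b(\xi),\ y\ge0\},$$
where $A(\xi)$ and $b(\xi)$ are affine in $\xi\in\mathbb R^m$.

**Assumption 1.** The polyhedron $\{p\ge0:B^Tp\le z\}$ is nonempty and bounded.

Let $\mathcal E$ be its set of extreme points. By duality,
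$$Q(x,\xi)=\max_{p\in\mathcal E}\ell_p(x,\xi),\qquad \ell_p(x,\xi)=p^T(b(\xi)-A(\xi)x).$$
The slope of $\ell_p$ in $\xi$ is $a_p(x)=C(x)p$, where the matrix $C(x)$ is affine in $x$.

### B. Plans and Split Samples

The support set $\Xi$ is either $\mathbb R^m$ or a compact convex set. Fix an order $r\in[1,\infty)$, a radius $\epsilon>0$ and samples $\xi^1,\dots,\xi^N\in\Xi$. A *plan* is a family of distributions $\mathbb G_1,\dots,\mathbb G_N$ on $\Xi$ that respects the budget
$$\frac1N\sum_i\mathbb E_{\mathbb G_i}\|\zeta-\xi^i\|^r\le\epsilon^r .$$
The mixtures $\frac1N\sum_i\mathbb G_i$ form the $r$-Wasserstein ball. A plan *splits* sample $i$ if $\mathbb G_i$ is not a point mass. By Birkhoff's theorem, the unsplit plans generate exactly the equally weighted $N$-point distributions in the ball.

A plan is *least favorable* if it maximizes
$$\min_{x\in\mathcal X}\Big\{c^Tx+\frac1N\sum_i\mathbb E_{\mathbb G_i}Q(x,\zeta)\Big\}.$$
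A fixed decision is the case $n=0$, in which least favorable means worst-case. Let $\mathcal S_N$ be the set of samples split by every least favorable plan, and put $S_N=|\mathcal S_N|$.

### C. The Dual Problem

Put $w=(c,\epsilon^r)$, $\theta=(x,\lambda)$ and
$$\phi(\theta,\xi)=\sup_{\zeta\in\Xi}\{Q(x,\zeta)-\lambda\|\zeta-\xi\|^r\}.\tag{1}$$
Every plan and every $\theta\in\mathcal X\times\mathbb R_+$ satisfy
$$c^Tx+\frac1N\sum_i\mathbb E_{\mathbb G_i}Q(x,\zeta)\le w^T\theta+\frac1N\sum_i\phi(\theta,\xi^i).\tag{2}$$
For $\lambda>0$, equality holds exactly when the budget is exhausted and each $\mathbb G_i$ is concentrated on maximizers in (1).

### D. Comparisons with the State of the Art

- **Number of atoms.** For a fixed decision, an attained worst case needs at most one split [5], [6]. For an optimized decision, Shapley–Folkman counting as in [7] gives the analogous bound $n+1$. Least favorable distributions are constructed in [8], and [9] bounds the number of dual extreme points that determine the optimal value. These results are deterministic. To our knowledge, the law of $S_N$ has not been studied.
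- **Cost of forbidding splits.** The general bound in [5] has order $1/N$. Theorem 1 gives order $1/N^2$ for our model. A related improvement for random knapsack problems is due to Lueker [10].
- **Methods.** Squared determinants of exactly fitted observations appear in the analysis of regression quantiles [11], which is the closest precedent we know. There the number of fitted observations is fixed, whereas $S_N$ is random. We parametrize a monotone graph by its resolvent and use weak continuity of minors, a technique developed in [12].

## III. A Fixed Decision and an Arbitrary Dataset

Let $\Xi=\mathbb R^m$ and fix $x$. Put $L=\max_p\|a_p\|$, assumed positive. Let $L_i$ be the largest $\|a_p\|$ among the extreme points that attain $Q(x,\xi^i)$. Let $\beta$ be the supremum of the expected recourse cost over all plans, and $\beta^\circ$ its maximum over unsplit plans.

Part (a) below is essentially known [2], [4], [5] and is included for comparison.

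**Theorem 1.** *Let Assumption 1 hold.*

*(a) If $r=1$, then $\beta^\circ=\beta$ if and only if $L_i=L$ for some $i$.*

*(b) If $r>1$, put $r'=r/(r-1)$ and $M_0=\frac1N\sum_iL_i^{r'}$. Then*
$$\int_{\{\epsilon:\ \beta^\circ<\beta\}}\frac{d\epsilon}{\epsilon}=\frac1r\log\frac{L^{r'}}{M_0},\qquad \beta-\beta^\circ\le\frac{\epsilon L^{2r'}}{8rr'M_0^{2-1/r'}}\cdot\frac1{N^2},$$
*where both right-hand sides are infinite if $M_0=0$.*

*Proof.* (a) We have $\beta=\frac1N\sum_iQ(x,\xi^i)+\epsilon L$. The upper bound holds because $Q(x,\cdot)$ is $L$-Lipschitz. It is approached by sending a vanishing mass far along a steepest slope. A plan that attains it moves some mass from a sample $\xi^i$ along a segment on which $Q$ has slope $L$, so $L_i=L$. Conversely, if $L_i=L$, move that sample a distance $N\epsilon$ along the corresponding $a_p$.

(b) Write $\lambda=1/(r\mu^{r-1})$ with $\mu>0$. The function $\ell_p(x,\zeta)-\lambda\|\zeta-\xi\|^r$ has the unique maximizer $\xi+\mu\|a_p\|^{r'-2}a_p$. The transport cost is $\mu^r\|a_p\|^{r'}$, and the maximum is
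$$\ell_p(x,\xi)+\mu\|a_p\|^{r'}/r'.\tag{3}$$
For each sample, take the smallest and the largest $\|a_p\|^{r'}$ among the $p$ that maximize (3). Let $M_-(\mu)$ and $M_+(\mu)$ be their averages over the samples. They are the one-sided limits of a nondecreasing step function that rises from $M_0$ to $L^{r'}$.

Every $\epsilon^r>0$ lies in exactly one interval $[\mu^rM_-(\mu),\mu^rM_+(\mu)]$. For this $\mu$, some plan gives equality in (2), so the worst-case plans are exactly those that do. If $M_-=M_+$, one of them is unsplit. Otherwise, unsplit plans supported on the maximizers realize only finitely many budgets. Up to a finite set, the radii with $\beta^\circ<\beta$ therefore form intervals of logarithmic lengths $\frac1r\log(M_+/M_-)$. These lengths telescope to the first formula.

For the second formula, switch the samples one at a time from their smallest to their largest maximizing slope. Two consecutive assignments have budgets on either side of $\epsilon^r$. Mix them with weight $\alpha$, and let $\bar\ell(\alpha)$ and $M(\alpha)\ge M_0$ be the resulting averages of $\ell_p(x,\xi^i)$ and $\|a_p\|^{r'}$. Both are affine in $\alpha$, and $|M'|\le L^{r'}/N$.

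Rescaling the displacements to exhaust the budget gives a plan of value at least $v(\alpha)=\bar\ell(\alpha)+\epsilon M(\alpha)^{1/r'}$. Hence $v(0),v(1)\le\beta^\circ$, while $v(\alpha)=\beta$ at the weight that needs no rescaling. It follows that $\beta-\beta^\circ\le\max|v''|/8$, which gives the bound. ∎

For instance, take $r=\epsilon=N=1$, $Q=\max\{0,\xi\}$ and $\xi^1=-1$. Then $\beta=1$ and $\beta^\circ=0$, so [1, Lemma 1] needs an additional hypothesis when the uncertainty is in the constraints.

## IV. Least Favorable Plans and Ties

### A. Destinations of the Samples

**Assumption 2.** The samples are independent with a common continuous density $f$, whose support $\Omega$ is a compact subset of the interior of $\Xi$.

Define the concave function
$$V(w)=\min_{\theta\in\mathcal X\times\mathbb R_+}\{w^T\theta+\mathbb E\,\phi(\theta,\xi)\}.\tag{4}$$
By strong duality [5], this is the DR optimal value when the ball is centered at the true distribution. Fix a parameter $w_0$ with positive radius.

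**Assumption 3.** The function $V$ is $C^2$ near $w_0$, and $\theta_0=(x_0,\lambda_0)=\nabla V(w_0)$ has $\lambda_0>0$. If $r>1$, then $a_p(x_0)\ne0$ for every $p\ne0$.

For $w$ near $w_0$, the unique minimizer in (4) is thus $\nabla V(w)$. Put
$$\Sigma=-\nabla^2V(w_0)\succeq0.$$

If $r=1$, call $p$ *flat* when $\|a_p(x_0)\|\le\lambda_0$, and *critical* when equality holds. If also $\Xi=\mathbb R^m$, finiteness of (4) makes every $p$ flat. If $r>1$, no $p$ is called flat.

For flat $p$, set $\zeta_p(\theta,\xi)=\xi$. For other $p$, let $\zeta_p(\theta,\xi)$ maximize $\ell_p(x,\zeta)-\lambda\|\zeta-\xi\|^r$ over $\Xi$. Put
$$\psi_p(\theta,\xi)=\ell_p(x,\zeta_p)-\lambda\|\zeta_p-\xi\|^r,\qquad \psi=\max_p\psi_p,\qquad d(y)=r\|y\|^{r-2}y .$$
We call $p$ *maximal* at $(\theta,\xi)$ if $\psi_p=\psi$ there.

**Lemma 1.** *Under Assumptions 1–3, there are an open ball $\mathcal U$ around $\theta_0$ and a neighborhood of $\Omega$ on whose product each $\zeta_p$ is unique and Lipschitz. There $\psi_p$ is convex in $\theta$ and has the Lipschitz gradient*
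$$\nabla_\theta\psi_p=\big(-A(\zeta_p)^Tp,\ -\|\zeta_p-\xi\|^r\big),\qquad \nabla_\xi\psi_p=\begin{cases}a_p(x),&p\text{ flat},\\ \lambda\,d(\zeta_p-\xi),&\text{otherwise.}\end{cases}\tag{5}$$

*Proof.* The claims are immediate if $p$ is flat or zero. Otherwise, maximizers exist and their distance from $\xi$ lies in $[1/K,K]$. Indeed, an interior maximizer satisfies $\lambda r\|\zeta-\xi\|^{r-1}=\|a_p(x)\|$ if $r>1$, and cannot occur if $r=1$.

A maximizer satisfies $a_p(x)/\lambda-d(\zeta-\xi)\in\mathcal N_\Xi(\zeta)$. Let $\zeta,\zeta'$ be maximizers for nearby pairs $(\theta,\xi),(\theta',\xi')$, and put $y=\zeta-\xi$, $y'=\zeta'-\xi$. Since the normal cone is monotone and $d$ is locally Lipschitz away from zero,
$$(d(y)-d(y'))^T(y-y')\le K(\|\theta-\theta'\|+\|\xi-\xi'\|)\,\|y-y'\|.$$

For $r>1$, the left side is at least a positive multiple of $(\|y\|+\|y'\|)^{r-2}\|y-y'\|^2$. For $r=1$, it equals $\frac12(\|y\|+\|y'\|)\|d(y)-d(y')\|^2$, and the radial projection of $\partial\Xi$ from $\xi$ is bi-Lipschitz, uniformly for $\xi$ near $\Omega$. In both cases the left side is at least $\|y-y'\|^2/K$. This proves uniqueness and the Lipschitz property.

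Danskin's theorem gives (5). Convexity holds because $\psi_p$ is a supremum of affine functions of $\theta$. ∎

### B. The Tie Surface

Let $\Psi(\theta)=\mathbb E\,\psi(\theta,\xi)$. For critical $p$, let $n_p(\theta)$ be the gradient of $\|a_p(x)\|-\lambda$. Define the room available in direction $a_p$ as
$$R_p=\mathbb E\big[\sup\{t:\xi+t\,a_p(x_0)/\lambda_0\in\Xi\}\,;\ p\text{ alone is maximal at }(\theta_0,\xi)\big].$$

**Assumption 4.**

(a) For each $\xi\in\Omega$, among the vectors $\nabla_\xi\psi_p(\theta_0,\xi)$ with $p$ maximal, no two are equal and no three are collinear.

(b) Every $\tau\ge0$ that satisfies
$$-w_0-\nabla\Psi(\theta_0)-\sum_{p\text{ critical}}\tau_pn_p(\theta_0)\in\mathcal N_{\mathcal X}(x_0)\times\{0\}\tag{6}$$
has $\tau_p<R_p$ for all critical $p$.

Part (b) is void for $r>1$. For $r=1$, the $\tau_p$ are the multipliers of the cone constraints $\lambda\ge\|C(x)p\|$ of [1]. If $\Xi=\mathbb R^m$, part (a) holds whenever $C(x_0)$ has full column rank. Part (b) then says that each critical $p$ is maximal with positive probability.

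We record two consequences of (a). Near a point of $\Omega$, only the extreme points maximal at that point matter. The difference of two of their functions $\psi_p$, or the two differences among three of them, can be completed to a $C^1$ coordinate system in $\xi$. This holds uniformly for $\theta$ near $\theta_0$. By compactness, we may shrink $\mathcal U$ so that the following statements hold for all $\theta\in\mathcal U$.

*Gaps.* Let $\gamma_2$ and $\gamma_3$ be the gaps from the largest $\psi_p$ to the second and third largest. Then
$$\Pr\{\gamma_2(\theta,\xi)\le\delta\}\le K\delta,\qquad \Pr\{\gamma_3(\theta,\xi)\le\delta\}\le K\delta^2.\tag{7}$$
In particular, $\Psi$ is differentiable. Triple ties lie in finitely many manifolds of codimension two.

*Charts.* For each pair $p,p'$, put $\Delta=\psi_{p'}-\psi_p$. The points of $\Omega$ at which both are maximal lie in a fixed compact subset of a finite union of open boxes. Each box has orthonormal coordinates $\xi=(y,t)\in\mathbb R^{m-1}\times\mathbb R$ in which $|\partial_t\Delta|\ge1/K$. In the box, $\Delta=0$ is equivalent to $t=\chi(\theta,y)$ for a Lipschitz $C^1$ function $\chi$.

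Call a tie *separating* if exactly two extreme points are maximal and they are not both flat. Let $\Gamma\subset\Omega$ be the set of separating ties at $\theta_0$. Fix an order on each pair, and define on $\Gamma$
$$u(\xi)=\nabla_\theta\Delta(\theta_0,\xi),\qquad d\nu=\frac{f\,d\mathcal H^{m-1}}{\|\nabla_\xi\Delta\|},\qquad H=\int_\Gamma uu^T\,d\nu,\tag{8}$$
where $\mathcal H^{m-1}$ is surface measure. In a chart, $d\nu=f\,dy/|\partial_t\Delta|$.

### C. From Ties to Splits

Let $\Theta$ consist of the $\theta$ in a small closed ball around $\theta_0$, contained in $\mathcal U$, for which $x\in\mathcal X$ and $\|a_p(x)\|\le\lambda$ for every flat $p$. This set is compact and convex, and $\phi=\psi$ on it. For $j\ge0$, define
$$\Psi_j(\theta)=\frac1N\sum_{i>j}\psi(\theta,\xi^i),\qquad T_j(w)=\operatorname*{arg\,min}_{\theta\in\Theta}\{w^T\theta+\Psi_j(\theta)\}.$$
Thus $T_0$ uses all the samples, and $T_j$ omits the first $j$.

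A *weighting* at $\theta\in T_0(w)$ gives each sample a probability vector $\pi_i$ on its maximal extreme points such that
$$-w-\frac1N\sum_{i,p}\pi_{ip}\nabla_\theta\psi_p(\theta,\xi^i)\in\mathcal N_\Theta(\theta).\tag{9}$$
A weighting exists by optimality.

**Lemma 2.** *Under Assumptions 1–4, almost surely the following hold for large $N$, all $w$ near $w_0$ and all $\theta\in T_0(w)$.*

*(a) Some least favorable plan splits only samples that have several maximal extreme points, not all flat. It sends such a sample to the corresponding points $\zeta_p$.*

*(b) If a sample is at a separating tie and every weighting charges both of its extreme points, then every least favorable plan splits it.*

*Moreover, for $w$ near $w_0$, the only minimizer of $w^T\theta+\Psi(\theta)$ on $\Theta$ is $\nabla V(w)$.*

*Proof.* Let $N\to\infty$ and $w\to w_0$. By the law of large numbers, $\theta\to\theta_0$, and the subgradients of $\Psi_0$ at $\theta$ tend to $\nabla\Psi(\theta_0)$ [13, Thm. 24.5]. The cone constraints satisfy Slater's condition. Hence the normal vector in (9) is $\sum_p\tau_pn_p(\theta)$ plus an element of $\mathcal N_{\mathcal X}(x)\times\{0\}$, where $\tau\ge0$ is supported on active critical constraints.

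The last coordinate of (9) bounds $\tau$, and its cluster points satisfy (6). The integrand of $R_p$, with $a_p(x)/\|a_p(x)\|$ as the direction, is lower semicontinuous in $\theta$. Applying the law of large numbers to its infimum over small balls shows that the empirical room at $\theta$ eventually exceeds $\tau_p$.

(a) Send the fraction $\pi_{ip}$ of sample $i$ to $\zeta_p(\theta,\xi^i)$. Next, for each active critical $p$, take the samples at which $p$ alone is maximal. Push them, without splitting, in direction $a_p(x)$ by a total distance $N\tau_p$. A push by $t$ leads to another maximizer $\zeta$ in (1), and
$$(-A(\zeta)^Tp,\,-t)=\nabla_\theta\psi_p+t\,n_p(\theta).\tag{10}$$
At every destination, the extreme point used attains $Q(x,\zeta)$. By (5) and (10), condition (9) now says that the budget is exhausted and that $x$ is a best response to the plan. So the value of the plan equals the upper bound (2), and the plan is least favorable.

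The same construction for the true distribution shows that a minimizer of $w^T\theta+\Psi(\theta)$ on $\Theta$ also solves (4). This proves the last assertion.

(b) By (a), every least favorable plan gives equality in (2) and has $x$ as a best response. Subdifferentiation and expectation can be interchanged [14, Ch. 7]. So this best response is certified by measurable weights $\omega_p(\zeta)$ on the extreme points that attain $Q(x,\zeta)$.

For $\mathbb G_i$-almost every $\zeta$ with $\omega_p(\zeta)>0$, the extreme point $p$ is maximal at $\xi^i$. Also, $\zeta$ is either $\zeta_p$ or, for an active critical $p$, a push along $a_p(x)$. By (10), $\pi_{ip}=\mathbb E_{\mathbb G_i}\omega_p$ is a weighting.

Suppose that $\mathbb G_i$ is a point mass at $\zeta$ and that both members of a separating tie have positive weight. By (5), both $\xi$-gradients then equal $\lambda d(\zeta-\xi^i)$. This contradicts $\partial_t\Delta\ne0$. ∎

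## V. The Limit Law of the Split Samples

Assumptions 1–4 are in force throughout this section. We first allow a small random perturbation of the parameter,
$$w=w_N+\sigma Z,\qquad w_N\to w_0,\qquad \sigma=\sigma_N\to0,\qquad N\sigma/\log N\to\infty.\tag{11}$$
Here $w_N$ is deterministic, and $Z$ is independent of the samples with a fixed density $\rho$. By approximation in total variation, the proofs may assume that $\rho$ is continuous with compact support. The perturbation is removed in the last step of Theorem 2.

### A. Local Behavior of the Dual Solution

**Lemma 3.** *Fix $j\ge0$ and $R,\eta>0$, and let $\bar\theta$ be the element of $T_j(w_N)$ of least norm. Outside a negligible event, $\|\bar\theta-\theta_0\|\le\eta$ and*
$$\|\theta-\bar\theta+\sigma\Sigma v\|\le\eta\sigma\qquad\text{for all }\|v\|\le R,\ \theta\in T_j(w_N+\sigma v).$$
*Also, $T_0(w_0)$ lies within $O_P(N^{-1/2})$ of $\theta_0$.*

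*Proof.* If $\|\theta-\theta'\|\le\delta$, subgradients of $\psi(\cdot,\xi)$ at the two points differ by at most
$$K\delta+K\mathbf 1\{\gamma_2(\theta,\xi)\le K\delta\}.\tag{12}$$
By (7), this quantity has first and second moments at most $K\delta$.

Fix a small $\eta'>0$ and an $\eta'\sigma$-net of $\Theta$ with polynomially many points. Apply Bernstein's inequality to the sample averages of

- the gradient at a net point, with tolerance $\eta'$;
- the difference of the gradients at two net points, with tolerance $\eta'\max\{\|\theta-\theta'\|,\sigma\}$;
- the quantity (12) at a net point, with $\delta=\eta'\sigma$ and tolerance $\eta'\sigma$.

Each failure probability is at most $K\exp(-\kappa N\sigma)$, where $\kappa>0$ depends on $\eta'$. The third estimate extends the first two from the net to $\Theta$. The omitted samples contribute $O(1/N)=o(\sigma)$.

Let $e(\theta)$ denote any element of $\partial\Psi_j(\theta)-\nabla\Psi(\theta)$. Outside a negligible event, we obtain on $\Theta$
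$$\|e(\theta)\|\le K\eta',\qquad \|e(\theta)-e(\theta')\|\le K\eta'\max\{\|\theta-\theta'\|,\sigma\}.\tag{13}$$

For $w'$ near $w_0$, a point $\theta\in T_j(w')$ satisfies the population optimality condition with parameter $w'+e(\theta)$, for some choice of $e(\theta)$. By Lemma 2,
$$\theta=\nabla V(w'+e(\theta)).$$
Subtract the same identity for $\bar\theta$. For small $\eta'$, (13) first gives $\|\theta-\bar\theta\|\le K\sigma$. Continuity of $\nabla^2V$ then gives the stated estimate.

For the last assertion, compare with $\theta_0=\nabla V(w_0)$. Use (13) with $\sigma=N^{-1/2}$, together with $e(\theta_0)=O_P(N^{-1/2})$. ∎

The set $T_j(w')$ is the superdifferential of a concave optimal value. Hence there is a finite convex function $g$, depending only on the samples $i>j$, with $g(0)=0$ and
$$\partial g(v)=\sigma^{-1}\big(\bar\theta-T_j(w_N+\sigma v)\big).\tag{14}$$
Lemma 3 says that $\partial g(v)$ is uniformly close to $\Sigma v$ on bounded sets.

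For $0<\eta\le1$, put
$$\mathcal K_\eta=\{(w',\theta):\ \|w'-w\|\le\eta/N,\ \theta\in T_0(w')\}.$$
Let $\mathcal A_\eta$ be the event that, for every sample, the set of maximal extreme points is constant on $\mathcal K_\eta$, has at most two elements, and is fully charged by every weighting.

**Lemma 4.** *Under (11), $\lim_{\eta\to0}\liminf_{N\to\infty}\Pr(\mathcal A_\eta)=1$.*

*Proof.* *Step 1: an oscillation bound.* Take $j=1$, and let $g_\delta(v)$ be the average of $g$ over $\mathbb B(v,4\delta)$. Then
$$\operatorname{diam}\partial g(\mathbb B(v,\delta))\le K\,(g_\delta(v)-g(v))/\delta .$$
To see this, subtract a supporting affine function at $v$, so that $g\ge0$ and $g(v)=0$. Jensen's inequality bounds $g$ on $\mathbb B(v,2\delta)$ by $2^{n+1}g_\delta(v)$, and this bounds the subgradients on $\mathbb B(v,\delta)$.

Let $\tilde\rho$ be a smooth compactly supported function that dominates all small translates of $\rho$. Outside a negligible event, $|g|\le K$ on a fixed neighborhood of its support, and so
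$$\int\tilde\rho\,(g_\delta-g)=\int g\,(\tilde\rho_\delta-\tilde\rho)\le K\delta^2.$$
By (14), for bounded $q$ and $\delta$ we obtain
$$\mathbb E_Z\operatorname{diam}T_1\big(\mathbb B(w+q/N,\ \delta/N)\big)\le K\delta/N.\tag{15}$$

*Step 2: triple ties.* Every $\theta$ occurring in $\mathcal K_\eta$ lies in $T_1(\mathbb B(w,K/N))$. This set is independent of $\xi^1$. Outside a negligible event, its diameter $D$ is at most $K\sigma$. By (7) and (15), sample 1 has a triple tie on it with probability at most $K\,\mathbb E D^2\le K\sigma/N$. Summing over the samples gives $o(1)$.

*Step 3: zero weights.* Call a sample *borderline* if, somewhere on $\mathcal K_\eta$, it is tied and some weighting gives weight one to a single $p$. Suppose that sample 1 is borderline, and write $\xi^1=(y,t)$ in a chart. Then $t=\chi(\theta,y)$ and
$$\theta\in T_1\big(w'+\nabla_\theta\psi_p(\theta,\xi^1)/N\big).$$
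Outside a negligible event, this gradient is within $\eta$ of $q(y)=\nabla_\theta\psi_p(\theta_0,(y,\chi(\theta_0,y)))$. So $t$ lies in the image under $\chi(\cdot,y)$ of $T_1(\mathbb B(w+q(y)/N,2\eta/N))$.

This image does not depend on $t$. By (15), its expected diameter is at most $K\eta/N$. Integrating over $y$ and summing over charts and samples shows that a borderline sample exists with probability at most $K\eta+o(1)$.

*Step 4: constancy.* Suppose that there is no triple tie and no borderline sample. Limits of weightings are weightings. Hence the subset of $\mathcal K_\eta$ on which a given sample has a given maximal set is closed. The compact set $\mathcal K_\eta$ is connected, because it projects onto a ball with convex fibers. Each maximal set is therefore constant, and $\mathcal A_\eta$ holds. ∎

### B. The Determinantal Law

A random vector $Y$ is *nonlattice* if $|\mathbb E\exp(\mathrm i\,v^TY)|<1$ for every $v\ne0$.

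**Theorem 2.** *Let Assumptions 1–4 hold, and suppose that either*

*(i) $w=w_0$ and $Y=\nabla_\theta\psi(\theta_0,\xi)$ is nonlattice, or*

*(ii) $w$ is given by (11).*

*With probability tending to one, some least favorable plan splits only the samples in $\mathcal S_N$, each into two atoms. For every continuous $h:\mathbb R^m\to[0,1]$,*
$$\lim_{N\to\infty}\mathbb E\prod_{i\in\mathcal S_N}\big(1-h(\xi^i)\big)=\det\Big(I-\Sigma\int_\Gamma h\,uu^T\,d\nu\Big).\tag{16}$$
*In particular, the following hold.*

- *The split samples converge to the determinantal process on $(\Gamma,\nu)$ with kernel $u(\xi)^T\Sigma u(\xi')$.*
- *The eigenvalues of $\Sigma H$ lie in $[0,1]$, and $S_N$ converges in distribution to a sum of independent Bernoulli variables with these means.*
- *The probability that an equally weighted $N$-point least favorable distribution exists tends to $\det(I-\Sigma H)$.*

*Proof.* Steps 1–4 treat case (ii). A concave function is differentiable almost everywhere, so $T_0(w)$ is almost surely a single point $\hat\theta$. Let $\mathcal T_N$ be the set of samples at separating ties at $\hat\theta$. By Lemmas 2 and 4, with probability tending to one, $\mathcal S_N=\mathcal T_N$ and the first assertion holds. We claim that for each fixed $j\ge1$,
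$$N^j\,\mathbb E\prod_{l=1}^jh(\xi^l)\mathbf 1\{l\in\mathcal T_N\}\ \longrightarrow\ \int_{\Gamma^j}\det(U^T\Sigma U)\prod_{l=1}^jh(\xi_l)\,\nu(d\xi_l),\tag{17}$$
where $U$ has the columns $u(\xi_1),\dots,u(\xi_j)$.

*Step 1: a parametrization of the event.* By a partition of unity, which we absorb into $h$, fix for each $l\le j$ a pair $p_l,p_l'$ and a chart $\xi^l=(y_l,t_l)$ with functions $\Delta_l,\chi_l$. Fix $y_1,\dots,y_j$ and the samples $i>j$. We integrate over $(Z,t_1,\dots,t_j)$. Negligible events may be discarded even after multiplication by $N^j$.

Let $J=(I+\partial g)^{-1}$ be the proximal map of the function in (14). The map $s\mapsto(J(s),s-J(s))$ is a bijection from $\mathbb R^{n+1}$ onto the graph of $\partial g$. The map $J$ is 1-Lipschitz, and $DJ$ is symmetric with $0\preceq DJ\preceq I$ almost everywhere. Since $J(0)=0$, Lemma 3 gives
$$J(s)\to(I+\Sigma)^{-1}s\quad\text{uniformly on bounded sets, in probability.}\tag{18}$$

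Put $\theta(s)=\bar\theta-\sigma(s-J(s))$. For $\alpha\in[0,1]^j$, let
$$q_l(\theta,\alpha_l)=\nabla_\theta\psi_{p_l}+\alpha_l\nabla_\theta\Delta_l,$$
evaluated at $\theta$ and $\xi=(y_l,\chi_l(\theta,y_l))$. Define the Lipschitz map
$$\Lambda(s,\alpha)=\Big(J(s)-\frac1{N\sigma}\sum_lq_l(\theta(s),\alpha_l),\ \ \big(\chi_l(\theta(s),y_l)\big)_{l\le j}\Big).$$
Let $\mathcal D$ be the set of $(s,\alpha)\in\mathbb B(0,R)\times[0,1]^j$ such that, for every $l$, exactly $p_l$ and $p_l'$ are maximal at $\theta(s)$ and $(y_l,\chi_l(\theta(s),y_l))$.

A point $\theta$ with the prescribed ties is optimal for all $N$ samples if and only if
$$\theta\in T_j\Big(w+\frac1N\sum_lq_l(\theta,\alpha_l)\Big)\quad\text{for some }\alpha\in[0,1]^j.$$
By (14), the prescribed ties therefore occur exactly when $(Z,t_1,\dots,t_j)\in\Lambda(\mathcal D)$. A fixed large $R$ suffices by Lemma 3, because $Z$ is bounded.

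We use the area formula [15, Ch. 3]. It states that for a Lipschitz map $\Lambda$ and a measurable $F\ge0$,
$$\int F(v)\,\#(\Lambda^{-1}(v)\cap\mathcal D)\,dv=\int_{\mathcal D}(F\circ\Lambda)\,|\det D\Lambda|.$$
In particular, almost every fiber is finite. When $\hat\theta$ is unique, $s-J(s)$ is constant on the fiber, so $J(s)$ is an affine function of $\alpha$ there. Since $(\partial g)^{-1}$ has convex values, the fiber is convex. Hence almost every nonempty fiber is a single point, and the area formula computes the required expectation.

*Step 2: the Jacobian.* We have $\nabla_\theta\chi_l=-\nabla_\theta\Delta_l/\partial_t\Delta_l$, and $q_l(\theta(s),\alpha_l)$ is $K\sigma$-Lipschitz in $s$. Extract the factor $1/(N\sigma)$ from each of the last $j$ columns of $D\Lambda$, and the factors $\sigma/\partial_t\Delta_l$ from its last $j$ rows. This gives
$$N^j|\det D\Lambda|=\frac{|P(DJ(s))|+o_P(1)}{\prod_l|\partial_t\Delta_l|},\qquad P(X)=\det\begin{pmatrix}X&-U\\U^T(I-X)&0\end{pmatrix}.\tag{19}$$
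Here $U$ and $\partial_t\Delta_l$ are evaluated at $\theta_0$ and $\xi_l=(y_l,\chi_l(\theta_0,y_l))$. The error is bounded and uniform in $(s,\alpha)$.

The polynomial $P$ has two properties. First, a Schur complement gives
$$P(X)=\det X\cdot\det\big(U^T(X^{-1}-I)U\big)\tag{20}$$
for invertible $X$. So $P(X)\ge0$ whenever $0\preceq X\preceq I$, and the absolute value around $P$ in (19) can be dropped. Second, adding $U^T$ times the first block row to the second turns the latter into $(U^T,\,-U^TU)$. So $P(X)$ is a constant plus a linear combination of minors of $X$.

*Step 3: passage to the limit.* The matrices $DJ$ need not converge pointwise. However, if uniformly Lipschitz maps converge uniformly on a ball, then every minor of their derivatives converges weak-$*$ in $L^\infty$ to the corresponding minor of the limit [16, Thm. 8.20]. By (18), integrals of $P(DJ)$ against fixed integrable functions thus converge in probability to those of $P((I+\Sigma)^{-1})$.

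For almost every $(y_l)$, no $\xi_l$ is a triple tie in $\Omega$. The remaining factors, namely $\rho$, $f$, $h$ and $\mathbf 1_{\mathcal D}$, then have a product that converges uniformly in $(s,\alpha)$. Hence $N^j$ times the integral over $(Z,t_1,\dots,t_j)$ converges in probability to
$$\prod_l\frac{h(\xi_l)f(\xi_l)\mathbf 1\{\text{exactly }p_l,p_l'\text{ are maximal}\}}{|\partial_t\Delta_l|}\ \cdot\ P\big((I+\Sigma)^{-1}\big)\int\rho\big((I+\Sigma)^{-1}s\big)\,ds.$$
The last integral equals $\det(I+\Sigma)$. By (20), its product with $P((I+\Sigma)^{-1})$ is $\det(U^T\Sigma U)$. Bounded convergence in $(y_l)$ and in the remaining samples proves (17).

*Step 4: the generating function.* The limit in (17) vanishes for $j>n+1$. By exchangeability and the Bonferroni inequalities, the left side of (16) is therefore
$$\sum_{j=0}^{n+1}\frac{(-1)^j}{j!}\int_{\Gamma^j}\det(U^T\Sigma U)\prod_lh(\xi_l)\,\nu(d\xi_l).$$
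By the Cauchy–Binet formula, this is the right side of (16). It is the generating functional of the stated determinantal process; see [17].

Taking $h=1-t$ gives the probability generating function $\prod_l(1-\kappa_l+\kappa_lt)$, where the $\kappa_l\ge0$ are the eigenvalues of $\Sigma H$. Such a polynomial has no positive root, so $\kappa_l\le1$. Setting $t=0$ gives the last assertion.

*Step 5: case (i).* We let a small block of samples supply the perturbation. Set aside the last $N_1=\lfloor N^{1/4}\rfloor$ samples, put $N'=N-N_1$, and let $\hat\theta\in T_0(w_0)$.

By Lemma 3 and (7), with probability tending to one, $\|\hat\theta-\theta_0\|\le N^{-2/5}$ and every sample in the block has $\gamma_2(\theta_0,\xi^i)>N^{-1/3}$. These samples are then untied at $\hat\theta$. Their gradients sum to $W+o(1)$, where $W$ is the sum of their gradients at $\theta_0$, that is, of $N_1$ independent copies of $Y$. Thus $\hat\theta$ solves the problem for the first $N'$ samples, with the same weightings, at the parameter
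$$w'=(Nw_0+W+o(1))/N'.$$

Let $W'$ be independent and uniform on a centered cube of diameter $\eta/2$. Put $w=(Nw_0+W+W')/N'$, so that $\|w'-w\|\le\eta/N'$.

Stone's local limit theorem [18] applies to the bounded nonlattice vector $Y$. It says that the probability that $W$ falls in a translate of a fixed cube equals the volume of the cube times the matching Gaussian density, up to a uniform error $o(N_1^{-(n+1)/2})$. By Scheffé's lemma, $(W+W'-N_1\mathbb EY)/\sqrt{N_1}$ converges in total variation to a nondegenerate Gaussian vector.

Up to a vanishing error in total variation, $w$ thus has the form (11) with $\sigma=\sqrt{N_1}/N'$. It is independent of the first $N'$ samples. On the event $\mathcal A_\eta$ for those samples, Lemma 2 gives the first assertion and identifies $\mathcal S_N$ with their set $\mathcal T_{N'}$ at $w$. Apply Steps 1–4, and let $\eta\to0$ in Lemma 4. ∎

### C. Unrestricted Support

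**Corollary 1.** *Let Assumptions 1–4 hold with $\Xi=\mathbb R^m$.*

*(a) If $r=1$, an unsplit least favorable plan exists with probability tending to one.*

*(b) Let $r>1$, let $x_0$ be interior to $\mathcal X$, and assume (i) or (ii). Put $H_0=\mathbb E\,\nabla_\theta^2\psi(\theta_0,\xi)$. Then*
$$\mathbb E\,t^{S_N}\to\frac{\det(H_0+tH)}{\det(H_0+H)},\qquad 0\le t\le1 .$$
*If $A(\xi)$ is constant, then $\Pr\{S_N\in\{n,n+1\}\}\to1$.*

*Proof.* (a) Every extreme point is flat, so Lemma 2(a) applies.

(b) Move $\theta_0$ by a small vector $v$. Points that keep their maximal extreme point contribute $H_0v+o(\|v\|)$ to the change in $\nabla\Psi$. By (7), near-triple ties have mass $O(\|v\|^2)$. The other points form a layer along $\Gamma$. To first order, the charts show that this layer has signed mass $u^Tv\,d\nu$ and that the gradient jumps by $u$ on it. Hence $\nabla^2\Psi(\theta_0)=H_0+H$.

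Differentiating $\nabla\Psi(\nabla V(w))=-w$ gives $\Sigma=(H_0+H)^{-1}$, and Theorem 2 gives the formula. If $A(\xi)$ is constant, so is each $a_p$. By (3), $H_0$ then has rank at most one, and $t^n$ divides $\det(H_0+tH)$. ∎

## VI. Examples

### A. A 1-Wasserstein Ball with Bounded Support

Fix the decision and let $r=1$. Let $Q=\max\{0,\xi_1+\xi_2\}$ be the shortage of one product with two demand components, and let $\Xi=[-\bar L,\bar L]\times[-\bar L,0]$. Choose $\lambda_0\in(1,\sqrt2)$, put $\kappa=\sqrt{\lambda^2-1}$ for $\lambda$ near $\lambda_0$, and take $\bar L$ large.

The extreme point $p=0$ is flat and not critical. For $p=1$,
$$\zeta_1=(\xi_1+|\xi_2|/\kappa,\ 0),\qquad \psi_1=\xi_1-\kappa|\xi_2|.$$
Let $G(\kappa)=\mathbb E[\,|\xi_2|\,;\ \xi_1>\kappa|\xi_2|\,]$, and suppose that $G>0$ at $\lambda_0$. The multiplier $\lambda$ is optimal at the radius $\epsilon=\lambda G/\kappa$. Therefore
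$$\Sigma^{-1}=-\frac{d\epsilon}{d\lambda}=\frac{G}{\kappa^3}+\frac{\lambda^2|G'|}{\kappa^2},\qquad H=\frac{\lambda^2|G'|}{\kappa^2}.$$
Assumptions 3 and 4 hold. The variable $Y$ has an absolutely continuous component, so it is nonlattice. At this fixed radius, Theorem 2(i) gives
$$\Pr\{\text{a worst case is obtained by perturbing each sample}\}\ \to\ \frac{G}{G+\lambda^2\kappa|G'|}.$$
If $\xi_1/|\xi_2|$ is independent of $\xi_2$, then $|G'|/G$ is its hazard rate at $\kappa$. The limit can therefore be any number in $(0,1)$.

### B. A Lattice Obstruction

Let $r=2$, $\Xi=\mathbb R$, $Q=\max\{0,\xi-x\}$ and $c=1/2$. Let $\mathcal X$ be a large interval, and let $f$ be positive at its median. Assumptions 1–4 hold, and under (11), Corollary 1(b) forces a split with probability tending to one.

Without the perturbation, take $N$ even and move the upper half of the samples by $\sqrt2\,\epsilon$. The value of this plan is the sample average optimum plus $\epsilon/\sqrt2$. This equals the minimum of the right side of (2), so $S_N=0$ for every even $N$. Here $Y$ takes only two values. Thus conditions (i) and (ii) cannot both be omitted from Theorem 2.

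## VII. Conclusion

We have determined the limiting probability that an adverse distribution of a DR two-stage linear program is a perturbed empirical distribution. Under nondegeneracy conditions it equals $\det(I-\Sigma H)$, and the samples that must be split form a determinantal process in the limit. The description in [1] is asymptotically correct for the 1-Wasserstein ball on the whole space when the steepest regions carry probability. With bounded support or a higher order, it can fail with nonvanishing probability. The limit law assumes a positive limiting radius and compactly supported data. Shrinking radii and rates of convergence are not covered.
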